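\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\round}{\operatorname{round}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ctx}{\mathrm{ctx}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ACz}{\mathsf{AC}^0}
\newcommand{\VanillaFM}{\textsc{VanillaFM}}
\newcommand{\SelfCondFM}{\textsc{SelfCondFM}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{One-Bit Sampling Gives a Short Proof of the\\ Depth Barrier in Flow Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow matching produces a sample through a long chain of model calls. Zhang et al.\ (2026) recently proved that this chain adds no circuit depth when the model is bounded and Lipschitz, whereas with self-conditioning an $\ACz$ model can decide any language in $\mathsf{PSPACE/poly}$. Their upper bound combines a parallel Picard iteration with Ajtai's circuits for approximate counting. We give a shorter proof that uses neither. We take constantly many coarse Euler steps, estimate each from logarithmically many random model calls, and keep one bit per coordinate of each call. Every coordinate of the state is then an entry of a small lookup table, and a single OR of ANDs removes the randomness. Apart from textbook facts about circuits, the proof needs only Hoeffding's inequality. It also applies to samplers with exponentially many steps, which the original statement excludes. We then shorten the proof of the self-conditioning theorem to one explicit model and one induction.
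\end{abstract}

\section{Introduction}

A flow-matching sampler~\citep{lipman2022,liu2022} moves a noisy state along a learned velocity field in $K$ small steps. Each step waits for the one before it, so the sampler appears to perform a computation of depth $K$. \citet{zhang2026} showed that this is not so. If the velocity model is bounded and Lipschitz, the vanilla sampler ($\VanillaFM$) decides only languages in the model's own circuit class, even when that class is $\ACz$. They also showed that self-conditioning ($\SelfCondFM$), which feeds back a prediction of the endpoint, raises the power of such models to $\mathsf{PSPACE/poly}$.

However, the proof of their upper bound is long. It approximates all $K$ states by Picard iteration and solves an error recurrence indexed by both time and round. Each round needs prefix sums of $K$ velocities, which $\ACz$ cannot compute. These are therefore approximated with the counting circuits of \citet{ajtai1993}, and the error analysis is repeated for the perturbed iteration.

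We avoid these steps by never forming a long sum. Over a short interval of time the state barely moves, so only the average velocity on that interval matters. This average can be estimated from $O(\log m)$ random one-bit measurements, where $m$ is the input length. Any function of $O(\log m)$ bits is in $\ACz$, so the simulating circuit consists of copies of the model, threshold comparisons, and lookup tables. Our contributions are as follows:

\begin{itemize}
\item \textbf{A short proof of the upper bound.} We prove Theorem~1 of \citet{zhang2026} for all of its circuit classes, from a one-step error inequality and an elementary derandomization that we give in full (\S\ref{sec:upper}).
\item \textbf{Exponentially many steps.} The same proof allows polynomial instead of logarithmic precision, and hence $K=2^{\poly(m)}$. The circuit contains $O(m^2\log m)$ copies of the model, whatever $K$ is.
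\item \textbf{A short proof of the lower bound.} We prove their Theorem~2 with the same constants, using a closed-form model and one identity for the endpoint prediction (\S\ref{sec:lower}).
\end{itemize}

\section{Preliminaries}

We recall the circuit classes (\S\ref{sec:background}) and then the computational model of \citet{zhang2026} (\S\ref{sec:setup}).

\subsection{Background}\label{sec:background}

\paragraph{Circuit complexity.} All circuit families are non-uniform. The classes $\mathsf{NC}^k$, $\mathsf{AC}^k$ and $\mathsf{TC}^k$ are defined by circuits of size $\poly(m)$ and depth $O(\log^k m)$. The first has Boolean gates of bounded fan-in, the second has unbounded fan-in, and the third adds majority gates~\citep{vollmer1999}. Languages in $\mathsf{P/poly}$ and $\mathsf{PSPACE/poly}$ are decided in polynomial time and polynomial space, respectively, given polynomially long advice that depends only on $m$.

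\subsection{Theoretical Setup and Notation}\label{sec:setup}

\paragraph{The two samplers.} Write $\|\cdot\|$ for the $\ell_\infty$ norm. With $b$ fractional bits, put $\delta:=2^{-b}$ and $F_b:=\delta\mathbb Z$, and let $\round_b(x):=\delta\lfloor x/\delta+1/2\rfloor$ act on each coordinate. A \emph{model} maps a state $x\in F_b^n$, a time $t\in F_b$ and a context $\ctx\in F_b^*$ to a velocity $u(x,t;\ctx)\in F_b^n$. The parameters $n$, $b$ and $K$ may depend on $m$. The time grid is $t_i:=\round_b(i/K)$, with step sizes $h_i:=t_{i+1}-t_i$.

Both samplers obtain $x_0$ by rounding a draw from a prior on $[-1,1]^n$, and both return $x_K$. On input $w\in\{0,1\}^m$, $\VanillaFM$ iterates
\[
v_i=u(x_i,t_i;w),\qquad x_{i+1}=x_i+\round_b(h_iv_i).
\]
$\SelfCondFM$ starts with $z_0=\mathbf 0$ and iterates
\[
v_i=u\bigl(x_i,t_i;(w,z_i)\bigr),\qquad x_{i+1}=x_i+\round_b(h_iv_i),\qquad z_{i+1}=x_i+\round_b\bigl((1-t_i)v_i\bigr).
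\]

\paragraph{Regularity and acceptance.} The model is \emph{$B$-bounded} if $\|u(x,t;\ctx)\|\le B$, and \emph{$L$-Lipschitz} if
\[
\|u(x,t;\ctx)-u(x',t;\ctx')\|\le L\max\{\|x-x'\|,\|\ctx-\ctx'\|\},
\]
for all states, all contexts of equal length, and all $t\in[0,1]\cap F_b$. Nothing is assumed about its dependence on $t$. It \emph{accepts $\cL$ with margin $1$} if, for every $w$ and with probability one, all coordinates of $x_K$ are at least $1$ when $w\in\cL$ and at most $-1$ when $w\notin\cL$.

\section{Short Proofs Separate the Two Samplers}

We state the upper bound (\S\ref{sec:upper}) and the lower bound (\S\ref{sec:lower}), each with the idea of its proof, and then turn to a growing Lipschitz constant (\S\ref{sec:ext}).

\subsection{One-Bit Sampling Confines Vanilla Flow Matching to Constant Depth}\label{sec:upper}

\begin{theorem}[Upper bound for vanilla flow matching]\label{thm:upper}
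Fix an integer $k\ge0$, a class $\mathsf D\in\{\mathsf{NC}^{k+1},\mathsf{AC}^k,\mathsf{TC}^k\}$, and constants $B>0$ and $L\ge1$. Let $u$ be a $B$-bounded, $L$-Lipschitz model computed by $\mathsf D$ circuits. Suppose that $n=\poly(m)$ and
\begin{equation}\label{eq:precision}
(1+\Omega(1))\log_2K\le b\le\poly(m).
\end{equation}
If $u$ accepts $\cL$ with margin $1$ under $\VanillaFM$, then $\cL\in\mathsf D$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Theorem~1 of \citet{zhang2026} is the case $b=O(\log m)$, in which $K$ is necessarily polynomial.

The proof runs Algorithm~\ref{alg:onebit}, which cuts time into at most $N$ blocks and freezes the state within each. Since $u$ may depend on $t$ arbitrarily, a few predetermined times need not represent a block, so the times are drawn at random. Each velocity is compared with a random threshold, and only the outcome is kept. This loses nothing in expectation.

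\begin{algorithm}[h]
\caption{One-Bit Euler Simulation, with $N$ blocks and $s$ samples per block}\label{alg:onebit}
\begin{algorithmic}[1]
\State Group the steps $0,\dots,K-1$ by the value of $\lfloor Nt_i\rfloor$ into consecutive nonempty blocks $I_0,\dots,I_{R-1}$
\State $\Delta_r\gets\sum_{i\in I_r}h_i$ for each $r$; \ $y_0\gets x_0$
\For{$r=0,\dots,R-1$}
  \For{$q=1,\dots,s$ \textbf{in parallel}}
    \State Independently draw $i\in I_r$ with probability $h_i/\Delta_r$, and $\theta$ uniformly from $[-B,B]$
    \State For each $j$: \ $(\xi_{r,q})_j\gets B$ if $u(\round_b(y_r),t_i;w)_j>\theta$, and $(\xi_{r,q})_j\gets-B$ otherwise
  \EndFor
  \State $y_{r+1}\gets y_r+\Delta_r\cdot\frac1s\sum_{q=1}^s\xi_{r,q}$ \Comment{over the reals}
\EndFor
\State \Return $y_R$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:onebit}
Let $u$ be $B$-bounded and $L$-Lipschitz with $L\ge1$. Put $N:=\lceil(B+2)\mathrm e^L\rceil$ and assume $K\delta\le1/N$. Then $R\le N$. For every $w$ and $x_0$, the output $x_K$ of $\VanillaFM$ and the output $y_R$ of Algorithm~\ref{alg:onebit} satisfy
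\[
\Pr\bigl[\|y_R-x_K\|\ge1\bigr]\le2nN\exp\bigl(-s/(2B^2N^2)\bigr).
\]
\end{lemma}

Thus $s=O(\log m)$ samples give the right verdict except with probability $1/(2m+2)$. Each coordinate of $y_r$ depends on at most $Ns=O(\log m)$ signs, so it can be looked up rather than computed. The error probability is also small enough that one OR of ANDs of independent runs is correct on all $2^m$ inputs at once.

\subsection{One Identity Takes Self-Conditioning to \texorpdfstring{$\mathsf{PSPACE/poly}$}{PSPACE/poly}}\label{sec:lower}

\begin{theorem}[Lower bound for self-conditioning]\label{thm:lower}
Every $\cL\in\mathsf{PSPACE/poly}$ is accepted with margin $1$ under $\SelfCondFM$ by a $4$-bounded, $8$-Lipschitz model computed by $\ACz$ circuits, with $n=\poly(m)$, $K\le2^{\poly(m)}$ and $b=O(\log m)$. If $\cL\in\mathsf{P/poly}$, then \eqref{eq:precision} can be satisfied as well. For any $\cL\in\mathsf{PSPACE/poly}$, \eqref{eq:precision} can be satisfied in place of $b=O(\log m)$.
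\end{theorem}

The proof is in Appendix~\ref{app:lower}. Without its last sentence, the statement is Theorem~2 of \citet{zhang2026}. As in their proof, $z_i$ stores a configuration of a Turing machine. Their argument uses a cellular-automaton normal form, a three-valued code, a McShane extension, and separate inductions before and after the machine halts. We write the model in closed form and control the whole run with the identity
\[
z_{i+1}-v_i=x_0+\sum_{l<i}h_l(v_l-v_i).
\]
If the velocity stops changing by time $1/4$, the right side has norm at most $3$, so $z_{i+1}$ has the signs of $v_i\in\{\pm4\}^n$.

Together, the two theorems separate the samplers under identical hypotheses on every language in $\mathsf{PSPACE/poly}\setminus\mathsf D$. The original statements do so on $\mathsf{P/poly}\setminus\mathsf D$.

\subsection{Extensions}\label{sec:ext}

Algorithm~\ref{alg:onebit} takes $\mathrm e^{O(L)}$ rounds, which costs nothing in Theorem~\ref{thm:upper}. When $L$ grows with $m$, Lemma~1 of \citet{zhang2026} achieves $O(L)$ rounds by Picard iteration. Neither theorem needs that lemma, but it too has a short proof, which we give in Appendix~\ref{app:picard}.

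\section{Related Work}

\paragraph{Expressiveness of iterative samplers.} The setting and both theorems, apart from the wider range of precision, are due to \citet{zhang2026}, whose proofs are the only earlier ones we know. They mention coarse Euler steps as an alternative costing $\mathrm e^{O(L)}$ rounds, and adopt Picard iteration instead. \citet{liu2025} places diffusion with an exact $\mathsf{TC}^0$ score network in $\mathsf{TC}^0$, by running constantly many steps and derandomizing with a majority vote. Our proof shares that outline, but has no exact score to rely on and, for $\mathsf{AC}^0$, no majority gates. Self-conditioning was introduced by \citet{chen2022}, and \citet{helbling2026} use it as a mechanism for recurrent reasoning.

\paragraph{Randomized ODE solvers.} Freezing the state and averaging over time is the averaged Euler scheme of \citet{grune2001}. Evaluating at random times is the standard remedy for fields that are irregular in time~\citep{stengle1990,jentzen2009,kruse2017}. Unbiased rounding to one bit is also standard; see \citet{suresh2017}. Our observation is that the combination leaves $O(\log m)$ bits per coordinate for the entire run.

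\paragraph{Derandomization in constant depth.} Amplification by ANDs and ORs goes back to \citet{ajtai1983} and \citet{ajtaibenor1984}, and the union bound over inputs to \citet{adleman1978}. Sampling followed by such amplification is also the classical route to approximate counting. We apply it once, to the final verdict, where its proof takes a few lines.

\section{Conclusion and Discussion}

The depth barrier for vanilla flow matching follows from a Monte Carlo estimate and lookup tables, and it persists for exponentially many steps. The simplicity has a price in the constants: both the number of rounds and the degree of the polynomial size bound grow exponentially in $L$. Our lower-bound model is also not local, so it does not give the $\ell_p$ variant of \citet{zhang2026}. We have not revisited their other results on $\ell_p$ norms, Runge--Kutta samplers, or the optimality of $O(L)$ rounds.

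\section*{AI Disclosure}

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

\section*{Reproducibility Statement}

The paper contains no experiments. All assumptions appear in \S\ref{sec:setup} and Appendix~\ref{app:facts}, and the proofs use no result of \citet{zhang2026}.

\appendix

\section{Proofs of the Main Theorems}

\subsection{Conventions and Preliminary Facts}\label{app:facts}

\paragraph{Circuits.} Scalars are written in fixed-point binary. Addition, subtraction and comparison of two scalars are in $\ACz$~\citep{vollmer1999}. So is any function from $O(\log m)$ bits to $\poly(m)$ bits, by writing each output in disjunctive normal form; we call such a circuit a \emph{table}. Each class $\mathsf D$ contains $\ACz$ and is closed under composing constantly many layers of polynomially many $\mathsf D$ circuits. When $b=O(\log m)$, every comparison in the proof of Theorem~\ref{thm:upper} is itself a table, so that proof works for any encoding of bounded scalars in $O(\log m)$ bits.

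\paragraph{Rounding.} Rounding is monotone, fixes $F_b$, and moves a number by at most $\delta/2$. Hence $t_0=0$, $t_K=1$, $h_i\ge0$, $|h_i-1/K|\le\delta$ and $\|x_0\|\le1$. Each step of $\VanillaFM$ rounds once, so
\begin{equation}\label{eq:drift}
X_i:=x_0+\sum_{l<i}h_lv_l\qquad\text{satisfies}\qquad\|X_i-x_i\|\le K\delta/2.
\end{equation}

\paragraph{Hoeffding's inequality.} The average of $s$ independent random variables in $[-B,B]$ differs from its expectation by more than $\eta$ with probability at most $2\exp(-s\eta^2/(2B^2))$~\citep{hoeffding1963}.

\subsection{Upper Bound for \texorpdfstring{$\VanillaFM$}{VanillaFM}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:onebit}]
Since $\delta<1/K$, every $h_i$ is positive. Hence every $\Delta_r$ is positive, and $t_i<1$ for $i<K$, which gives $R\le N$. Let $a_r$ be the first step of $I_r$, and put $a_R:=K$.

\medskip\noindent\textbf{The sampling error.} If $|v|\le B$, then $v>\theta$ with probability $(v+B)/(2B)$, so the value $\pm B$ recorded for $v$ has expectation $v$. Conditioned on the earlier rounds, $\xi_{r,1},\dots,\xi_{r,s}$ are therefore independent with mean
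\[
\mu_r:=\sum_{i\in I_r}\frac{h_i}{\Delta_r}\,u(\round_b(y_r),t_i;w).
\]
Let $\hat\mu_r$ be their average. By Hoeffding's inequality and a union bound over rounds and coordinates, $\|\hat\mu_r-\mu_r\|\le1/N$ for all $r$, except with probability $2nN\exp(-s/(2B^2N^2))$. Assume that this event holds.

\medskip\noindent\textbf{One coarse step.} Put $e_r:=\|y_r-X_{a_r}\|$ and $\varepsilon:=(B+2)/N\le\mathrm e^{-L}$. For $i\in I_r$ we have $t_i-t_{a_r}<1/N$, so $\|X_{a_r}-X_i\|\le B/N$. With \eqref{eq:drift} and $\delta\le K\delta\le1/N$, this gives
\[
\|\round_b(y_r)-x_i\|\le\frac\delta2+e_r+\frac BN+\frac{K\delta}2\le e_r+\frac{B+1}N .
\]
Over one block, the difference $y_r-X_{a_r}$ changes by
\[
\Delta_r(\hat\mu_r-\mu_r)+\sum_{i\in I_r}h_i\bigl(u(\round_b(y_r),t_i;w)-u(x_i,t_i;w)\bigr).
\]
The Lipschitz condition and $L\ge1$ bound the norm of this change by $L\Delta_r(e_r+\varepsilon)$. Therefore
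\[
e_{r+1}+\varepsilon\le(1+L\Delta_r)(e_r+\varepsilon).
\]
As $e_0=0$ and $\sum_r\Delta_r=1$, we get $e_R+\varepsilon\le\mathrm e^L\varepsilon\le1$. Finally, \eqref{eq:drift} gives $\|y_R-x_K\|\le e_R+\frac1{2N}<e_R+\varepsilon\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $N$ as in Lemma~\ref{lem:onebit}. By \eqref{eq:precision}, there is a constant $c>0$ with $K\delta\le K^{-c}$ for all but finitely many $m$; the exceptions are hardwired. Fix $m$. The initial state takes finitely many values, so we may hardwire one value $x_0$ of positive probability. The margin condition then holds for every $w$.

If $K\delta>1/N$, then $K<N^{1/c}$ and $2^b<NK$. Both $K$ and $b$ are then bounded, and every scalar in the run has $O(1)$ bits. The sampler is already a $\mathsf D$ circuit, made of $K$ copies of $u$ and tables. So assume $K\delta\le1/N$.

\medskip\noindent\textbf{A random circuit.} Put $M:=m+1$ and $s:=\lceil2B^2N^2\ln(4nNM)\rceil=O(\log m)$. Run Algorithm~\ref{alg:onebit} and accept if $(y_R)_1>0$. By Lemma~\ref{lem:onebit} and the margin, this errs on each $w$ with probability at most $1/(2M)$.

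The draws $(i,\theta)$ do not depend on $w$. Hardwire them, with each $\theta$ rounded down to $F_b$, which changes no comparison. The sign of $(\xi_{r,q})_j$ is then a comparison of one output of $u$ with a constant. Coordinate $j$ of $\round_b(y_r)$ is a function of the at most $Ns=O(\log m)$ earlier signs in coordinate $j$, so it is a table. The verdict is a table for the same reason. We obtain a random circuit $C$ with at most $N$ layers, each containing $s$ copies of $u$ and $\ACz$ circuitry. It is a $\mathsf D$ circuit, with size and depth bounds that do not depend on the draws.

\medskip\noindent\textbf{Removing the randomness.} Take $M^2$ independent copies of $C$ and form
\[
C^*:=\bigvee_{\alpha=1}^M\ \bigwedge_{\beta=1}^M C_{\alpha,\beta}.
\]
If $w\in\cL$, each AND rejects with probability at most $M\cdot\frac1{2M}=\frac12$, so $C^*$ errs with probability at most $2^{-M}$. If $w\notin\cL$, then $C^*$ errs with probability at most $M(2M)^{-M}\le2^{-M}$. Since $2^m\cdot2^{-M}<1$, some outcome of $C^*$ is correct on every $w\in\{0,1\}^m$. This is a $\mathsf D$ circuit with $O(m^2\log m)$ copies of $u$, so $\cL\in\mathsf D$.
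\end{proof}

\subsection{Lower Bound for \texorpdfstring{$\SelfCondFM$}{SelfCondFM}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take a one-tape machine with advice that decides $\cL$ on $\poly(m)\ge2$ cells within $T\le2^{\poly(m)}$ steps, with $T=\poly(m)$ if $\cL\in\mathsf{P/poly}$. Put $H:=T+2$ and $K:=4H$. Any $b\ge2$ will do, and it gives $t_H=1/4$.

\medskip\noindent\textbf{The Boolean map.} Encode a configuration in $n=\poly(m)$ bits, using a one-hot code for each cell that records its symbol and, under the head, the state. No configuration equals $10^{n-1}$, $1^n$ or $0^n$. Let
\[
G(w,c):=\begin{cases}
\text{the initial configuration on $w$ and the advice}&\text{if }c=10^{n-1},\\
\text{the successor of }c&\text{if $c$ is a non-halting configuration},\\
1^n&\text{if $c$ is an accepting configuration or }1^n,\\
0^n&\text{if $c$ is a rejecting configuration or }0^n.
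\end{cases}
\]
Its other values are irrelevant. We can take $G$ in $\ACz$, because ANDs and ORs distinguish the cases, the advice is hardwired, and each cell of the successor depends on three cells. Put $c_0:=10^{n-1}$ and $c_{i+1}:=G(w,c_i)$. For all $i\ge H$, the string $c_i$ is $1^n$ if $w\in\cL$ and $0^n$ otherwise.

\medskip\noindent\textbf{The model.} We use the familiar device of scaling a label by the distance to the decision boundary. Set thresholds $\tau_{m+1}:=-\frac12$ and $\tau_j:=\frac12$ for all other $j\le m+n$. For a context $a\in F_b^{m+n}$, let $\sigma(a)\in\{0,1\}^{m+n}$ record which coordinates satisfy $a_j>\tau_j$, and define
\[
\lambda(a):=\min\Bigl\{1,\ 2\min_j|a_j-\tau_j|\Bigr\},\qquad u(x,t;a):=4\lambda(a)\bigl(2G(\sigma(a))-\one\bigr).
\]
The lengths of $x$ and $a$ determine $m$. On inputs whose parameters match no $m$, set $u:=\mathbf 0$.

This model has values in $F_b^n$ and is $4$-bounded. It is in $\ACz$, since a minimum can be found by comparing all pairs. To see that it is $8$-Lipschitz, take contexts $a$ and $a'$. If $\sigma(a)=\sigma(a')$, the velocities differ by $4|\lambda(a)-\lambda(a')|\le8\|a-a'\|$. Otherwise some $\tau_j$ lies between $a_j$ and $a_j'$, and they differ by at most $4\lambda(a)+4\lambda(a')\le8|a_j-a_j'|$.

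\medskip\noindent\textbf{The run.} We show by induction on $i<K$ that
\begin{equation}\label{eq:run}
v_i=4(2c_{i+1}-\one)\qquad\text{and}\qquad\|z_{i+1}-v_i\|\le3.
\end{equation}
First, $\sigma(w,z_i)=(w,c_i)$ and $\lambda(w,z_i)=1$. For $i=0$ this follows from the choice of thresholds. For $i\ge1$, \eqref{eq:run} at $i-1$ shows that $z_i$ is at least $1$ where $c_i$ has a one and at most $-1$ elsewhere. This gives the formula for $v_i$.

The velocities so far are integers, so no rounding has occurred, and
\[
z_{i+1}-v_i=x_i-t_iv_i=x_0+\sum_{l<i}h_l(v_l-v_i).
\]
Terms with $l\ge H$ vanish, because then $c_{l+1}=c_{i+1}$. The others have total weight at most $t_H=1/4$. The norm is thus at most $1+8/4=3$, which proves \eqref{eq:run}.

Since $h_{K-1}=1-t_{K-1}$, we have $x_K=z_K$. By \eqref{eq:run}, $x_K$ is within $3$ of $4\cdot\one$ if $w\in\cL$ and within $3$ of $-4\cdot\one$ otherwise. This is acceptance with margin $1$, for every $x_0$.

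\medskip\noindent\textbf{Parameters.} The choice $b=2$ proves the first claim. The choice $b=\lceil2\log_2K\rceil$ satisfies \eqref{eq:precision}, and it is $O(\log m)$ when $\cL\in\mathsf{P/poly}$. This proves the other two.
\end{proof}

\section{Proof of the Extension}\label{app:picard}

The following is Lemma~1 of \citet{zhang2026}, with their constant $c_0(B)$ equal to $2$. We use their iteration with the true step sizes, and replace their factorial recurrence by the exponential weight of \citet{bielecki1956}.

\begin{proposition}[Linearly many rounds]
Let $u$ be $B$-bounded and $L$-Lipschitz, where $L=L(m)\ge1$, and let $b\ge\log_2K+(\log_2\mathrm e)L+2$. Then $O(L+\log(B+1))$ rounds of $K$ parallel model calls compute the output $x_K$ of $\VanillaFM$ to within $1/2$. In particular, margin $1$ becomes margin $1/2$.
\end{proposition}

\begin{proof}
Set $y_i^{(0)}:=x_0$ and $y_i^{(r+1)}:=\round_b\bigl(x_0+\sum_{l<i}h_lu(y_l^{(r)},t_l;w)\bigr)$. The hypothesis says that $K\delta\le\mathrm e^{-L}/4$. By \eqref{eq:drift}, the errors $e_i^{(r)}:=\|y_i^{(r)}-x_i\|$ satisfy
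\[
e_i^{(0)}\le B+1,\qquad e_i^{(r+1)}\le K\delta+L\sum_{l<i}h_le_l^{(r)}.
\]
For $\gamma>0$, the left Riemann sum $\sum_{l<i}h_l\mathrm e^{\gamma t_l}$ is at most $(\mathrm e^{\gamma t_i}-1)/\gamma$. Using this with $\gamma=L$ and $\gamma=2L$, induction on $r$ gives
\[
e_i^{(r)}\le K\delta\,\mathrm e^{Lt_i}+(B+1)\,2^{-r}\mathrm e^{2Lt_i}.
\]
For $i=K$ and $r=\lceil3L+\log_2(4B+4)\rceil$, each term is at most $1/4$, since $\mathrm e^2<2^3$.
\end{proof}

\end{document}
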